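# CERTIFIED WEIGHTED REDUCED BASIS METHOD FOR STOCHASTIC STOKES CONTROL WITH NONCONVEX STATISTICAL COST FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of the Stokes equations with random data when the cost depends on the law of the state, for instance through its variance, its skewness or a kernel distance to an observed distribution. Such problems are nonconvex and couple all realizations. We assume that the data are affine in countably many bounded random variables with $\ell^p$-summable amplitudes, $0<p\le1$. The cost is a quadratic control penalty plus an analytic function of analytic statistics. The controls take values in a ball and may be deterministic, random or partially informed. We prove that all optimal states lie in one compact set with Kolmogorov widths $O(n^{-(1/p-1/2)})$, whatever the distribution of the inputs. We then give a weighted greedy algorithm that returns a control whose cost is within $\varepsilon$ of the global infimum. It uses $O(\varepsilon^{-p/(2-p)})$ snapshots in expectation, each a linear Stokes solve. This count excludes the evaluation of expectations and residual norms and the solution of the reduced problems. The exponent is sharp among reduced basis methods that resolve the state to root mean square error $O(\sqrt\varepsilon)$. In contrast, best polynomial approximation of the optimal control can converge as slowly as a power of $1/\log n$.

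**Key words.** uncertainty quantification, stochastic optimal control, moment matching, global optimization, weighted reduced basis method, Kolmogorov width, error estimate

**AMS subject classifications.** 41A46, 49M41, 65C30, 65N15, 90C26

## 1. Introduction

Measurements of a flow subject to uncertainty usually provide more than a mean value. They give variances, higher moments or a whole distribution, and one would like to choose a control that reproduces them. Cost functionals that incorporate such statistics were proposed and tested numerically in [18, 22]. For tracking of mean data, Chen, Quarteroni and Rozza [7] developed a weighted reduced basis method under Stokes constraints. It needed fewer than a hundred full solves in experiments with up to 100 random variables. They left the tracking of higher moments and distributions open [7, Remark 2.3], noting that it leads to nonlinear and fully coupled problems.

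Three difficulties arise. Firstly, the cost is nonconvex. Adaptive model reduction within a trust region method reaches stationary points [23], but does not certify that they are global minimizers. Approximation results that allow nonconvexity, such as [8], do not bound the number of snapshots. Secondly, the optimal control can be discontinuous in the random inputs. The dimension-independent rates known for linear-quadratic problems [5, 14] rest on analytic dependence and are then unavailable. Thirdly, the optimal state at one realization depends on the control at all the others. There is therefore no solution manifold given in advance to which the theory of greedy algorithms [3] could be applied.

In this paper we show that, for analytic statistics of the state and controls in a ball, these difficulties do not increase the asymptotic order of the reduced dimension. Let the amplitudes of the affine data belong to $\ell^p$, $0<p\le1$. The first contribution is a reducibility theorem (Theorem 3.4): the states and adjoint states of all nearly optimal controls are close to a single ellipsoid with widths $O(n^{-(1/p-1/2)})$. The ellipsoid depends neither on the law of the inputs nor on the information available to the controller.

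The main contribution is an algorithm that turns this into a certified global solution (Theorem 5.1). It reaches accuracy $\varepsilon$ in the cost with an expected number $O(\varepsilon^{-p/(2-p)})$ of snapshots. No existence, uniqueness, regularity or second order condition is assumed for a minimizer. The exponent is the one known for approximating the *uncontrolled* equation to root mean square error $\sqrt\varepsilon$ by best Legendre expansions under the uniform law [11]. We are not aware of an earlier dimension-independent rate for global solutions of moment or distribution tracking problems. As is customary in reduced basis theory, we count snapshots and not arithmetic operations. For two classes of problems with finitely many nodes, we also show that each reduced problem requires only polynomially many convex programs (Proposition 4.2).

Several tools are borrowed. The elimination of high modes is a reduction of Lyapunov–Schmidt type, as in [1]. Lemma 3.2 is essentially contained in the work of Cohen and DeVore [10] on widths under holomorphic maps, whose rate was recently improved by Li and Zhang [15]. These results concern the image of a given set under a given map. The new step here is to apply Lemma 3.2 in spaces of holomorphic functions, where expectations become convex combinations and the coupling between realizations can be resolved. The algorithm combines the weighted error bound of [6, 7] with residual-proportional sampling [9, 12]. The minimization of a lower bound and its analysis by a determinant follow an idea from bandit optimization [21].

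The paper is organized as follows. Section 2 states the problem and the assumptions. Section 3 proves reducibility. Section 4 presents the reduced basis method and its global a posteriori bound, and section 5 proves the convergence rate. Section 6 gives two lower bounds, and section 7 contains concluding remarks.

## 2. Problem statement

Let $(\Omega,\mathfrak F,P)$ be a probability space and $Y:\Omega\to\Gamma=[-1,1]^{\mathbb N}$ a random vector with an arbitrary law. This includes dependent variables, finitely many variables, and discrete laws given by quadrature rules with positive weights. For a random element $x$ of a normed space we write $\|x\|_2=(\mathbb E\|x\|^2)^{1/2}$.

Real spaces are regarded as subsets of their complexifications, with dual pairings extended bilinearly. For a set $S$, we denote by $S^\varrho$ its open complex $\varrho$-neighborhood and by $\overline{\rm co}\,S$ its closed convex hull.

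### 2.1. Stochastic Stokes equations

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. Its boundary consists of a Dirichlet part of positive measure and a relatively open Neumann part. Let $V\subset H^1(D)^d$ be the space of fields vanishing on the Dirichlet part, with inner product $(u,v)_V=(\nabla u,\nabla v)$. Let $Q=L^2(D)$, restricted to zero mean if the Neumann part is empty, and let $X=V\times Q$. For $U=(u,\pi)$ and $W=(v,\chi)$, define the symmetric operator $A(y):X\to X'$ by

$$\langle A(y)U,W\rangle=\int_D\big(\nu(y)\nabla u:\nabla v-\pi\,\nabla\cdot v-\chi\,\nabla\cdot u\big)\,dx. \tag{2.1}$$

The control acts on an open set $D_c\subset D$. We set $G=L^2(D_c)^d$ and $\langle Bf,W\rangle=\int_{D_c}f\cdot v\,dx$. The operator $B:G\to X'$ is compact, and $B^*W=v|_{D_c}$. The state $U_f$ solves

$$A(Y)U_f=Bf+\ell(Y), \tag{2.2}$$

where $\ell(y)\in V'$ collects the body force and the Neumann data.

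**Assumption 1.** *We have $\nu(y)=\nu_0+\sum_{j\ge1}y_j\nu_j$ and $\ell(y)=\ell_0+\sum_{j\ge1}y_j\ell_j$, with $0<\nu_{\min}\le\nu(y)\le\nu_{\max}$ for all $y\in\Gamma$. For some $0<p\le1$,*

$$\sum_{j\ge1}\big(\|\nu_j\|_{L^\infty(D)}+\|\ell_j\|_{V'}\big)^p<\infty .$$

Define the supremizer $\mathcal T:Q\to V$ by $(\mathcal T\chi,v)_V=(\chi,\nabla\cdot v)$. A closed subspace $X_r=V_r\times Q_r$ is called *stable* if $\mathcal TQ_r\subset V_r$. Such a space inherits the inf-sup constant of the divergence [19]. By Brezzi's theorem [4], there are $\beta,\gamma>0$ such that, for all $y\in\Gamma$ and all stable $X_r$, including $X$,

$$\|A(y)\|\le\gamma,\qquad \sup_{W\in X_r\setminus\{0\}}\frac{\langle A(y)U,W\rangle}{\|W\|}\ge\beta\|U\|\quad\forall U\in X_r. \tag{2.3}$$

### 2.2. Statistical optimal control problem

A sub-$\sigma$-algebra $\mathfrak F_0\subset\mathfrak F$ describes the information available to the controller. The choice $\mathfrak F_0=\mathfrak F$ gives random controls as in [7], and the trivial $\sigma$-algebra gives deterministic controls. Let $G_{ad}$ be the closed ball of radius $R$ in $G$, and let $\mathcal G$ be the set of $\mathfrak F_0$-measurable controls with values in $G_{ad}$. Given $\alpha>0$, we consider

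$$J^*=\inf_{f\in\mathcal G}J(f),\qquad J(f)=\frac\alpha2\|f\|_2^2+\Phi\big(\mathbb E[\varphi(U_f)]\big). \tag{2.4}$$

The map $\varphi$ takes values in a separable Banach space $Z$ and defines the statistics. The function $\Phi$ compares them with observations. By (2.3), all states and their Galerkin approximations in stable spaces lie in the closed ball $\mathcal B\subset X$ of radius $(\|B\|R+\max_y\|\ell(y)\|)/\beta$. Let $\mathcal C=\overline{\rm co}\,\varphi(\mathcal B)$.

**Assumption 2.** *For some $\varrho>0$, the maps $\varphi$ and $\Phi$ are bounded and holomorphic on $\mathcal B^\varrho$ and $\mathcal C^\varrho$, respectively, and real on real arguments.*

No convexity is required. Sums of the following costs are covered by taking products of the spaces $Z$.

*Example 1.* The cost of [7] corresponds to $\varphi(U)=\frac12\|u-u_d\|^2_{L^2}+\frac12\|\pi-\pi_d\|_{L^2}^2$ and $\Phi(m)=m$. The mean-variance and entropic risk of this misfit also satisfy Assumption 2.

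*Example 2.* Take $\varphi(U)=(u,u\otimes u,u\otimes u\otimes u)$ with values in $L^6\times L^3\times L^2$. The pointwise mean, covariance and third central moment of the velocity are continuous $L^2$-valued polynomials of $\mathbb E[\varphi(U)]$. Their squared $L^2$ distances to observed fields give a polynomial $\Phi$. For $d=2$, moment fields of any order can be included.

*Example 3.* Take $\varphi(U)=\exp(-\frac12\|u\|_{L^2}^2)\,(u^{\otimes k}/\sqrt{k!})_{k\ge0}$, with values in the Hilbert sum of the tensor powers of $L^2(D)^d$. Then $(\varphi(U),\varphi(\tilde U))=\exp(-\frac12\|u-\tilde u\|^2_{L^2})$. Let $m_d$ be the mean of $\varphi$ under an observed law. The function $\Phi(m)=\frac12\|m-m_d\|^2$ is half the squared maximum mean discrepancy [13] between that law and the law of the entire velocity field.

By *the data* we mean $D$ with its boundary parts, $D_c$, $(\nu_j)$, $(\ell_j)$, $p$, $\alpha$, $R$, $\varphi$ and $\Phi$. The data do not include $P$, $Y$ or $\mathfrak F_0$.

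Let $L$ bound the derivatives of orders one to three of $\varphi$ on $\mathcal B$ and of $\Phi$ on $\mathcal C$, and put $K=L^2+L^3$. For a random $U$ in $\mathcal B$, define the random functional

$$\Lambda[U]=\Phi'(\mathbb E[\varphi(U)])\,\varphi'(U)\in X',\qquad \|\Lambda[U]\|\le L^2 .$$

For random $U,\tilde U$ in $\mathcal B$, Taylor's formula gives

$$\big|\Phi(\mathbb E[\varphi(\tilde U)])-\Phi(\mathbb E[\varphi(U)])-\mathbb E\langle\Lambda[U],\tilde U-U\rangle\big|\le\frac K2\|\tilde U-U\|_2^2, \tag{2.5}$$

$$\|\Lambda[\tilde U]-\Lambda[U]\|_2\le K\|\tilde U-U\|_2. \tag{2.6}$$

The adjoint state is $U_f^a=A(Y)^{-1}\Lambda[U_f]$. By symmetry of $A(Y)$, we have $\langle\Lambda[U_f],U_g-U_f\rangle=(B^*U_f^a,g-f)$.

## 3. Stochastic reducibility

Since optimal states need not be continuous in $Y$, we study the set in which they take their values.

We use standard facts on holomorphic maps between Banach spaces [16]: Cauchy's estimates, the holomorphy of uniform limits, and the implicit function theorem. We write $H^\infty(O;Z)$ for the Banach space of bounded holomorphic maps from $O$ to the complexification of $Z$. If $F$ is bounded and holomorphic on $O_1\times O_2$, Cauchy's estimates show that $x\mapsto F(x,\cdot)$ is holomorphic from $O_1$ to $H^\infty(O_2;Z)$.

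### 3.1. Sparse sets

**Definition 3.1.** *A compact subset $\mathcal K$ of a complex Banach space is $p$-sparse if there are generators $\psi_j$ with*

$$\mathcal K\subset\Big\{\sum_jz_j\psi_j:\ |z_j|\le1\Big\},\qquad\sum_j\|\psi_j\|^p<\infty. \tag{3.1}$$

The right-hand set in (3.1) is compact and convex. Hence closed subsets and closed convex hulls of $p$-sparse sets are $p$-sparse. So are finite unions and finite products, by concatenating generators, and so are compact sets of finite dimension.

**Lemma 3.2.** *Let $\mathcal K$ be $p$-sparse, and let $F$ map $\mathcal K$ into a complex Banach space. Suppose that near each point of $\mathcal K$ the map $F$ coincides with a holomorphic map defined on a ball around that point. Then $F(\mathcal K)$ is $p$-sparse.*

*Proof.* By compactness there are $\delta,M>0$ with the following property. For each $x_0\in\mathcal K$, the map $F$ agrees within distance $\delta$ of $x_0$ with a holomorphic map bounded by $M$ on the ball of radius $\delta$. By Cauchy's estimate and polarization,

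$$F(x_0+h)=\sum_{k\ge0}F_k(h,\dots,h),\qquad\|F_k\|\le M(\mathrm e/\delta)^k,$$

for $x_0+h\in\mathcal K$ and $\|h\|<\delta$, with $k$-linear maps $F_k$.

Choose first $j_0$ and then $\sigma>0$ so that the vectors $\tilde\psi_j=\sigma\psi_j$ for $j\le j_0$ and $\tilde\psi_j=2\psi_j$ for $j>j_0$ satisfy $\sum_j\|\tilde\psi_j\|^p\le(\delta/2\mathrm e)^p$. Fix a representation (3.1) of each point of $\mathcal K$. Split $\mathcal K$ into finitely many classes, within each of which the first $j_0$ coefficients differ by at most $\sigma$.

If $x$ and $x_0$ are in the same class, then $x-x_0=\sum_jz_j\tilde\psi_j$ with $|z_j|\le1$. Also $\|x-x_0\|\le\delta/2\mathrm e$, because $p\le1$. The image of the class of $x_0$ is therefore generated by the vectors $F_k(\tilde\psi_{j_1},\dots,\tilde\psi_{j_k})$, and

$$\sum_{k\ge0}\sum_{j_1,\dots,j_k}\|F_k(\tilde\psi_{j_1},\dots,\tilde\psi_{j_k})\|^p\le M^p\sum_{k\ge0}2^{-kp}<\infty .$$

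We concatenate the generators of the finitely many classes. The set $F(\mathcal K)$ is compact since $F$ is continuous. ∎

The next lemma is a version of a classical property of nuclear operators [17]. We write $s_k(T)$ for singular values and set

$$q=\frac{2p}{2-p}\in(0,2],\qquad\text{so that}\qquad\frac1q=\frac1p-\frac12 .$$

**Lemma 3.3.** *The real points of a $p$-sparse subset of the complexification of $X$ lie in an ellipsoid $\{Tz:\|z\|_{\ell^2}\le1\}$, where $T:\ell^2\to X$ is compact and $\sum_ks_k(T)^q<\infty$.*

*Proof.* Taking real and imaginary parts, we may assume that the coefficients and generators are real and that the generators are nonzero. Let $S=\sum_j\|\psi_j\|^p$. On the unit vectors of $\ell^2$, define $T\mathbf e_j=S^{1/2}\|\psi_j\|^{-p/2}\psi_j$. Then $\sum_jz_j\psi_j$ is the image of $(S^{-1/2}z_j\|\psi_j\|^{p/2})_j$, which has norm at most one.

Moreover $\sum_j\|T\mathbf e_j\|^q=S^{1+q/2}$, so $T$ is a Hilbert–Schmidt operator. Since $q\le2$, Jensen's inequality gives

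$$\sum_ks_k(T)^q=\sum_j\big((T^*T)^{q/2}\mathbf e_j,\mathbf e_j\big)\le\sum_j\|T\mathbf e_j\|^q<\infty.\qquad∎$$

### 3.2. Reducibility of nearly optimal states

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, and let $\eta>0$. There is a compact operator $T:\ell^2\to X$, depending only on $\eta$ and the data, such that $\sum_ks_k(T)^q<\infty$ and the ellipsoid $\mathcal M=\{Tz:\|z\|\le1\}$ satisfies*

$$\mathbb E\big[\operatorname{dist}(U_f,\mathcal M)^2+\operatorname{dist}(U_f^a,\mathcal M)^2\big]\le\eta^2\big(J(f)-J^*\big)\qquad\forall f\in\mathcal G, \tag{3.2}$$

*for every $P$, $Y$ and $\mathfrak F_0$. In particular, the states and adjoint states of all minimizers lie almost surely in $\mathcal M$. The Kolmogorov widths of $\mathcal M$ are $s_{n+1}(T)=O(n^{-(1/p-1/2)})$.*

*Proof.* Let $\Pi$ be an orthogonal projection of finite rank in $G$, and set $\Pi^\perp=I-\Pi$ and $\delta=\|B\Pi^\perp\|$. Since $B$ is compact, $\delta$ can be made arbitrarily small. We impose finitely many smallness conditions on $\delta$, each depending only on $\eta$ and the data.

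*Step 1: minimization over the high modes.* Fix $f\in\mathcal G$. Put $\xi=\Pi f$ and $\mathcal W=\{g\in\mathcal G:\Pi g=\xi\}$, which is a closed, bounded and convex subset of $L^2(\Omega;G)$. For $g,\tilde g\in\mathcal W$ we have $\|U_{\tilde g}-U_g\|\le\delta\|\tilde g-g\|/\beta$. If $K\delta^2\le\alpha\beta^2/2$, then (2.5) yields

$$J(\tilde g)\ge J(g)+\mathbb E(\alpha g+B^*U_g^a,\tilde g-g)+\frac\alpha4\|\tilde g-g\|_2^2. \tag{3.3}$$

Thus $J$ is convex and continuous on $\mathcal W$, and has a minimizer $\hat f$ there. Denote its state and adjoint state by $\hat U$ and $\hat U^a$, and set $\hat m=\mathbb E[\varphi(\hat U)]$. By (2.5), the minimizer satisfies

$$\mathbb E(\alpha\hat f+B^*\hat U^a,g-\hat f)\ge0\qquad\forall g\in\mathcal W. \tag{3.4}$$

From (3.3) and (3.4) we obtain $\|f-\hat f\|_2^2\le4(J(f)-J^*)/\alpha$. With (2.6), it follows that for small $\delta$

$$\|U_f-\hat U\|_2^2+\|U_f^a-\hat U^a\|_2^2\le\frac{4\delta^2}{\alpha\beta^2}\Big(1+\frac{K^2}{\beta^2}\Big)(J(f)-J^*)\le\eta^2(J(f)-J^*). \tag{3.5}$$

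By Lemma 3.3, it remains to show that $\hat U$ and $\hat U^a$ lie almost surely in a $p$-sparse set that does not depend on $f$, $P$, $Y$ or $\mathfrak F_0$.

Inequality (3.4) says that $\Pi^\perp\hat f$ is the pointwise projection of $-\alpha^{-1}\Pi^\perp B^*\mathbb E[\hat U^a|\mathfrak F_0]$ onto the ball of radius $(R^2-\|\xi\|^2)^{1/2}$. Hence there is an $\mathfrak F_0$-measurable $t:\Omega\to[0,1]$ with

$$\Pi^\perp\hat f=-\frac t\alpha\,\Pi^\perp B^*\,\mathbb E[\hat U^a|\mathfrak F_0]. \tag{3.6}$$

*Step 2: conditional expectations.* Write $a=(\nu,\ell)\in L^\infty(D)\times V'$. The set $\mathcal K_0=\{a(y):y\in\Gamma\}$ is $p$-sparse by Assumption 1. Let $\mathcal D=B(G_{ad})$, a compact convex subset of $X'$.

By (2.3) and a Neumann series, there is $\varrho_1>0$ such that $A(a)^{-1}$ is holomorphic on $\mathcal K_0^{\varrho_1}$ and

$$\mathsf U(a,\zeta)=A(a)^{-1}(\zeta+\ell)$$

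maps $\mathcal K_0^{\varrho_1}\times\mathcal D^{\varrho_1}$ holomorphically into $\mathcal B^{\varrho/2}$. Therefore $\Psi(a)=\varphi(\mathsf U(a,\cdot))$ defines a holomorphic map into $H_1=H^\infty(\mathcal D^{\varrho_1};Z)$. By Lemma 3.2, the set

$$\mathcal K_1=\overline{\rm co}\,\Psi(\mathcal K_0)\subset H_1$$

is $p$-sparse. It does not depend on $\Pi$.

The conditional expectation $\psi=\mathbb E[\Psi(a(Y))|\mathfrak F_0]$ lies almost surely in the compact convex set $\mathcal K_1$. Evaluation of a function in $H_1$, or of its derivative, at $B\hat f$ is a bounded $\mathfrak F_0$-measurable linear operation. It therefore commutes with the conditional expectation. Identifying $X''$ with $X$, we obtain

$$\hat m=\mathbb E[\psi(B\hat f)],\qquad\mathbb E[\hat U^a|\mathfrak F_0]=\Phi'(\hat m)\,\psi'(B\hat f). \tag{3.7}$$

*Step 3: the high modes at given statistics.* The triple $\theta=(\psi,\xi,t)$ takes its values in the $p$-sparse set $\mathcal K_2=\mathcal K_1\times\Pi G_{ad}\times[0,1]$. We give the ambient product space the maximum norm. By (3.6) and (3.7), the element $w=B\Pi^\perp\hat f$ solves $w=N(\theta,\hat m,w)$, where

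$$N(\theta,m,w)=-\frac t\alpha\,B\Pi^\perp B^*\,\Phi'(m)\,\psi'(B\xi+w).$$

Fix $0<\varrho_2\le1$ with $(1+\|B\|)\varrho_2\le\varrho_1/2$. For $\theta\in\mathcal K_2^{\varrho_2}$, $m\in\mathcal C^{\varrho/2}$ and $\|w\|<\varrho_2$, we have $B\xi+w\in\mathcal D^{\varrho_1/2}$. On this set $N$ is holomorphic, and Cauchy's estimates give $\|N\|\le C_1\delta^2$ with $C_1$ independent of $\Pi$.

Require $C_1\delta^2\le\varrho_2/4$. Then $N(\theta,m,\cdot)$ maps the ball of radius $\varrho_2$ into the closed ball of radius $\varrho_2/4$. On the latter its derivative has norm at most $1/3$. It thus has a unique fixed point $\mathsf w(\theta,m)$. This fixed point is holomorphic in $(\theta,m)$, being the uniform limit of the iterates, and $\|\mathsf w\|\le C_1\delta^2$.

By (3.6), we have $\|B\Pi^\perp\hat f\|\le\delta^2L^2/(\alpha\beta)$, which is less than $\varrho_2$ for small $\delta$. Consequently,

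$$B\hat f=B\xi+\mathsf w(\theta,\hat m). \tag{3.8}$$

*Step 4: the statistics.* Define $F_\theta(m)=\psi(B\xi+\mathsf w(\theta,m))$. It is bounded and holomorphic on $\mathcal K_2^{\varrho_2}\times\mathcal C^{\varrho/2}$. By Lemma 3.2, the set

$$\mathcal K_3=\overline{\rm co}\,\{F_\theta:\theta\in\mathcal K_2\}\subset H_2=H^\infty(\mathcal C^{\varrho/2};Z)$$

is $p$-sparse.

On $\mathcal C^{\varrho/2}$ we have $\|F_\theta(m)-\psi(B\xi)\|\le C_2\delta^2$, with $C_2$ independent of $\Pi$. The term $\psi(B\xi)$ does not depend on $m$. For small $\delta$, Cauchy's estimate therefore gives $\|F_\theta'(m)\|\le1/2$ for $m\in\mathcal C$. The same bound then holds for every $F\in\mathcal K_3$.

Let $\mathcal K_3^*$ consist of those $F\in\mathcal K_3$ that have a fixed point in $\mathcal C$. Since $\mathcal C$ is convex, this fixed point $\mathsf m(F)$ is unique, and

$$\|\mathsf m(F)-\mathsf m(\tilde F)\|\le2\|F-\tilde F\|_{H_2}.$$

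It follows that $\mathcal K_3^*$ is closed, hence $p$-sparse. The map $(F,m)\mapsto m-F(m)$ is holomorphic, and its derivative $I-F'(m)$ in $m$ is invertible at these fixed points. By the implicit function theorem and the continuity of $\mathsf m$, the map $\mathsf m$ satisfies the hypothesis of Lemma 3.2. Hence $\mathcal K_4=\mathsf m(\mathcal K_3^*)$ is $p$-sparse.

Now $\hat F=\mathbb E[F_\theta]$ belongs to $\mathcal K_3$. By (3.7) and (3.8), we have $\hat m=\hat F(\hat m)$. Therefore $\hat m\in\mathcal K_4$.

*Step 5: conclusion.* With $a=a(Y)$, we have

$$\hat U=\mathsf U\big(a,B\xi+\mathsf w(\theta,\hat m)\big),\qquad\hat U^a=A(a)^{-1}\Phi'(\hat m)\varphi'(\hat U).$$

These are holomorphic functions of $(a,\theta,\hat m)$ on a neighborhood of the $p$-sparse set $\mathcal K_0\times\mathcal K_2\times\mathcal K_4$. Neither the functions nor the set depend on $f$, $P$, $Y$ or $\mathfrak F_0$. Lemmas 3.2 and 3.3, together with (3.5), complete the proof. ∎

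*Remark 3.1.* Any discontinuity of the optimal control is carried by the variable $\theta$. The proof uses only the range of $\theta$, and not its dependence on $Y$. The freedom to take $\eta$ small is essential in section 5.

## 4. Weighted reduced basis method

The projection $\Pi$ and the ellipsoid $\mathcal M$ serve only the convergence analysis. The greedy algorithm below uses neither of them, nor the value of $p$.

### 4.1. Reduced basis approximation

Let $X_r$ be a stable space of finite dimension and let $f\in\mathcal G$. The reduced state $U_r$ and the reduced adjoint state $U_r^a$ are the random elements of $X_r$ defined by

$$\langle A(Y)U_r,W\rangle=\langle Bf+\ell(Y),W\rangle,\qquad\langle A(Y)U_r^a,W\rangle=\langle\Lambda[U_r],W\rangle\qquad\forall W\in X_r. \tag{4.1}$$

The reduced cost $J_r(f)$ is (2.4) with $U_r$ in place of $U_f$. We introduce the residual norms

$$\Delta^s=\|Bf+\ell(Y)-A(Y)U_r\|_{X'},\qquad\Delta^a=\|\Lambda[U_r]-A(Y)U_r^a\|_{X'},$$

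and set

$$\Delta^2=(\Delta^s)^2+(\Delta^a)^2,\qquad\mathcal E_r(f)=\|\Delta\|_2,\qquad\kappa=\frac1{2\beta}+\frac K{2\beta^2}.$$

The reduced control space is $G_r=B^*X_r$, with orthogonal projection $\Pi_r$. We denote by $\mathcal G_r$ the set of controls in $\mathcal G$ with values in $G_r$.

In the spirit of Schatz's argument [20], we start from a coarse space $X_0=V_0\times\{0\}$ of finite dimension such that

$$4\kappa\,\|B(I-\Pi_0)\|^2\le\alpha. \tag{4.2}$$

Such a space exists because $B^*$ is compact. It is chosen once, from the data, and does not depend on the tolerance.

### 4.2. A global a posteriori error bound

Define the reduced lower functional

$$\underline J_r(g)=J_r(g)-2\kappa\,\mathcal E_r(g)^2 .$$

**Theorem 4.1.** *Let Assumptions 1 and 2 and condition (4.2) hold, and let $X_r\supset X_0$ be stable and of finite dimension. Then*

$$|J(f)-J_r(f)|\le\kappa\,\mathcal E_r(f)^2\qquad\forall f\in\mathcal G. \tag{4.3}$$

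*Moreover, for every $g\in\mathcal G_r$,*

$$\inf_{\mathcal G_r}\underline J_r\ \le\ J^*\ \le\ J(g)\ \le\ \underline J_r(g)+3\kappa\,\mathcal E_r(g)^2. \tag{4.4}$$

*Proof.* The first estimate is the usual dual weighted residual argument [2]. By (2.3), we have $\|U_f-U_r\|\le\Delta^s/\beta$. Galerkin orthogonality gives

$$|\langle\Lambda[U_r],U_f-U_r\rangle|=|\langle\Lambda[U_r]-A(Y)U_r^a,U_f-U_r\rangle|\le\Delta^a\Delta^s/\beta .$$

Inserting this in (2.5) proves (4.3), and with it the last inequality of (4.4).

For the first inequality of (4.4), let $f\in\mathcal G$ and $g=\Pi_rf\in\mathcal G_r$. The functional $B(f-g)$ vanishes on $X_r$, so $f$ and $g$ have the same reduced state and reduced adjoint state. Also $\|B(I-\Pi_r)\|\le\|B(I-\Pi_0)\|$. Hence

$$J_r(f)=J_r(g)+\frac\alpha2\|f-g\|_2^2,\qquad\mathcal E_r(f)^2\le2\mathcal E_r(g)^2+2\|B(I-\Pi_0)\|^2\|f-g\|_2^2 .$$

By (4.3) and (4.2), we conclude that $J(f)\ge J_r(f)-\kappa\mathcal E_r(f)^2\ge\underline J_r(g)$. ∎

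### 4.3. A weighted greedy algorithm

We index the reduced quantities by the iteration number $n$.

**Algorithm 1.** Given $\varepsilon>0$ and $X_0$ satisfying (4.2), repeat for $n=0,1,\dots$:

1. Find $g_n\in\mathcal G_n$ with $\underline J_n(g_n)\le J^*+\varepsilon/2$. By (4.4), it suffices to minimize $\underline J_n$ over $\mathcal G_n$ up to $\varepsilon/2$.
2. If $6\kappa\,\mathcal E_n(g_n)^2\le\varepsilon$, return $g_n$ and stop.
3. Draw an outcome $\omega$ from the probability measure $\Delta^2\,dP/\mathcal E_n(g_n)^2$, where $\Delta$ is the residual norm of $g_n$.
4. At this outcome, compute the two snapshots
$$S^s=A(Y)^{-1}(Bg_n+\ell(Y)),\qquad S^a=A(Y)^{-1}\Lambda[U_n]. \tag{4.5}$$
Obtain $X_{n+1}$ by adding their pressures to $Q_n$, and their velocities and the supremizers of their pressures to $V_n$.

The choice in step 1 may be any measurable function of the previous draws. Every $X_n$ is stable, and $\dim X_n\le\dim X_0+6n$.

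*Remark 4.1.* Suppose that $Y$ has a density $\rho$ and that $g_n$ is a function of $Y$. Then step 3 samples in proportion to $(\sqrt\rho\,\Delta)^2$, the square of a weighted residual of the kind used in [6, 7]. The subtraction of $2\kappa\mathcal E_n^2$ in step 1 directs the search to controls that the current basis cannot yet exclude. This prevents the method from stopping at a local minimizer.

### 4.4. Solving the reduced problem

Step 1 is still a nonconvex problem. In two important cases it reduces to convex ones.

**Proposition 4.2.** *Let Assumptions 1 and 2 and condition (4.2) hold. Let $Y$ take $M$ values and let $0<\varepsilon\le1$. There are $k$ and $C$, depending only on the data, such that the following holds. Step 1 can be carried out by solving, to accuracy $\varepsilon/8$, strongly convex programs on balls of dimension at most $\dim G_n$. The number of programs is*

*(a) at most $C\varepsilon^{-k}$, if the controls are deterministic;*

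*(b) at most $CM\varepsilon^{-k-2}$, if $\mathfrak F_0$ is generated by $Y$ and an independent uniform variable, $Z=\mathbb R\times Z_1$ is a Hilbert space, and $\Phi(m_0,m_1)=m_0+\frac12\|m_1-m_d\|^2$.*

*Proof.* Consider first the minimization of $\frac\alpha2\|g\|^2+h(Bg)$ over $G_n\cap G_{ad}$. Suppose that the first two derivatives of $h$ on $\mathcal D=B(G_{ad})$ are bounded by a constant $K'$ depending only on the data. Choose an orthogonal projection $\Pi$ of finite rank $k$ with $K'\|B\Pi^\perp\|^2\le\alpha/2$.

The objective is Lipschitz continuous, and it is strongly convex along $G_n\cap\ker\Pi$. This subspace has codimension at most $k$ in $G_n$. Round the remaining orthonormal coordinates of a minimizer towards zero on a grid of spacing proportional to $\varepsilon$. This preserves feasibility and changes the objective by at most $\varepsilon/8$. Solving one convex program for each of the $O(\varepsilon^{-k})$ grid points therefore gives an $\varepsilon/4$-minimizer.

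In case (a), the functional $\underline J_n$ has this form. Indeed, $U_n$ and the state residual are affine in $Bg$, and the adjoint residual is linear in $\Lambda[U_n]$. These maps are uniformly bounded by (2.3), and the derivatives of $\varphi$ and $\Phi$ up to order three are bounded by $L$.

In case (b), let $\mu$ range over the ball of $Z_1$ of radius $\sup_{m\in\mathcal C}\|m_1-m_d\|$. Define

$$\Phi_\mu(m)=m_0+(\mu,m_1-m_d)-\tfrac12\|\mu\|^2\le\Phi(m).$$

Let $H(g,\mu)$ be the functional $\underline J_n(g)$ formed with $\Phi_\mu$ in place of $\Phi$ and with the same $\kappa$. The derivatives of $\Phi_\mu$ are bounded by $L$, so Theorem 4.1 gives $\inf_gH(g,\mu)\le J^*$.

Since $\Phi_\mu$ is affine, $H(g,\mu)$ is the expectation of a function of $(Y,g,\mu)$. Its minimization in $g$ splits into $M$ problems of the form treated above. The adjoint residual is affine in $\mu$, so $H(g,\cdot)$ is concave, with a uniformly bounded gradient.

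Run projected gradient ascent in $\mu$. At iteration $i$, use the function $H(g^i,\cdot)$, where $g^i$ is a function of $Y$ that minimizes $H(\cdot,\mu^i)$ up to $\varepsilon/4$. For concave functions with bounded gradients on a ball, the average regret after $I$ iterations is $O(I^{-1/2})$ [24]. Thus, for some $I=O(\varepsilon^{-2})$ and all $\mu$ in the ball,

$$\frac1I\sum_{i=1}^IH(g^i,\mu)\le\frac1I\sum_{i=1}^IH(g^i,\mu^i)+\frac\varepsilon4\le J^*+\frac\varepsilon2 .$$

Let $g=g^i$, with $i$ selected uniformly by the independent variable. The left-hand side then equals $H(g,\mu)$. Finally take $\mu=\mathbb E[\varphi_1(U_n)]-m_d$, where $U_n$ is the reduced state of $g$ and $\varphi=(\varphi_0,\varphi_1)$. For this choice $H(g,\mu)=\underline J_n(g)$. ∎

Case (b) covers Example 3 and the least squares tracking of raw moments.

## 5. Error estimates

Let $n_\varepsilon$ be the number of enrichments performed by Algorithm 1, so that $2n_\varepsilon$ snapshots are computed. We write $\mathbf P$ and $\mathbf E$ for probability and expectation with respect to the draws of the algorithm.

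**Theorem 5.1.** *Let Assumptions 1 and 2 and condition (4.2) hold. For every law of $Y$, every $\mathfrak F_0$ and every $0<\varepsilon\le1$, Algorithm 1 stops almost surely. The returned control $g$ and its reduced state $U_r$ satisfy*

$$J(g)-J^*\le\varepsilon,\qquad\|U_g-U_r\|_2\le C\sqrt\varepsilon. \tag{5.1}$$

*Moreover,*

$$\mathbf E[n_\varepsilon]\le C\varepsilon^{-\frac p{2-p}},\qquad\mathbf P\Big(n_\varepsilon>C\big(\varepsilon^{-\frac p{2-p}}+t\big)\Big)\le\mathrm e^{-t}\quad\forall t\ge0. \tag{5.2}$$

*The constant $C$ depends only on the data.*

*Proof.* Write $\mathcal E=\mathcal E_n(g_n)$. By (4.4) and step 1,

$$J(g_n)-J^*\le3\kappa\mathcal E^2+\varepsilon/2. \tag{5.3}$$

At termination this gives the first bound in (5.1). The second follows from $\|U_g-U_r\|\le\Delta^s/\beta$.

To prove (5.2), fix

$$\gamma'=\gamma\Big(1+\frac\gamma\beta\Big),\qquad\vartheta=\frac1{8\gamma'},\qquad c=\min\Big\{\frac12,\frac{\vartheta\beta^2}{4K}\Big\},\qquad\eta=\frac{c\,\vartheta}{2\sqrt{6\kappa}} .$$

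Let $T$ and $\mathcal M$ be given by Theorem 3.4 for this $\eta$. We consider an iteration at which the algorithm does not stop, and condition on the previous draws.

*Step 1: the snapshots are close to $\mathcal M$.* Regard $S^s$ and $S^a$ in (4.5) as random elements on $\Omega$. For $i\in\{s,a\}$, put

$$\sigma^i=\operatorname{dist}(S^i,X_n),\qquad h^i=\operatorname{dist}(S^i,\mathcal M),\qquad\mathcal E^i=\|\Delta^i\|_2 .$$

The elements $U_n$ and $U_n^a$ are the Galerkin approximations of $S^s$ and $S^a$. By (2.3) they are quasi-optimal with constant $1+\gamma/\beta$, so

$$\Delta^i\le\gamma'\sigma^i. \tag{5.4}$$

Since $\varepsilon<6\kappa\mathcal E^2$, estimate (5.3) gives $J(g_n)-J^*\le6\kappa\mathcal E^2$. We have $S^s=U_{g_n}$, and (2.6) gives $\|S^a-U^a_{g_n}\|_2\le K\mathcal E^s/\beta^2$. Hence, by (3.2),

$$\|h^s\|_2\le\frac{c\vartheta}2\mathcal E,\qquad\|h^a\|_2\le\frac{c\vartheta}2\mathcal E+\frac K{\beta^2}\mathcal E^s .$$

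If $\mathcal E^s\ge c\mathcal E$, then $\|h^s\|_2\le\vartheta\mathcal E^s$. Otherwise $\mathcal E^a\ge\mathcal E/2\ge c\mathcal E$, and $\|h^a\|_2\le\vartheta\mathcal E/2\le\vartheta\mathcal E^a$. In both cases there is an index $i$, fixed from now on, with

$$\mathcal E^i\ge c\,\mathcal E,\qquad\|h^i\|_2\le\vartheta\,\mathcal E^i. \tag{5.5}$$

*Step 2: good draws.* Call an outcome *good* if $\Delta^i\ge\mathcal E^i/2$ and $h^i\le2\vartheta\Delta^i$. The set where the first condition fails contributes at most $(\mathcal E^i)^2/4$ to $\mathbb E[(\Delta^i)^2]$. By (5.5), so does the set where the second fails. The algorithm therefore draws a good outcome with probability at least

$$\frac{(\mathcal E^i)^2}{2\mathcal E^2}\ge\frac{c^2}2 .$$

At a good outcome, (5.4) and (5.5) imply

$$h^i\le\frac{\sigma^i}4,\qquad\sigma^i\ge\lambda:=\frac c{2\gamma'}\sqrt{\frac\varepsilon{6\kappa}} .$$

Let $Tz$, with $\|z\|\le1$, be the point of $\mathcal M$ nearest to $S^i$. Since $S^i\in X_{n+1}$,

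$$\operatorname{dist}(Tz,X_n)\ge\tfrac34\sigma^i,\qquad\operatorname{dist}(Tz,X_{n+1})\le\tfrac14\sigma^i. \tag{5.6}$$

*Step 3: there are few good draws.* Let $P_n$ be the orthogonal projection onto $X_n$, and define on $\ell^2$

$$M_n=I+\lambda^{-2}\,T^*(I-P_n)T .$$

The operator $M_n-I$ is of trace class, and $I\le M_{n+1}\le M_n$. All eigenvalues of $M_n^{-1/2}M_{n+1}M_n^{-1/2}$ lie in $(0,1]$. Its determinant is therefore at most each of its Rayleigh quotients. After a good draw, (5.6) and $\|z\|\le1\le\sigma^i/\lambda$ give

$$\frac{\det M_{n+1}}{\det M_n}\le\frac{(M_{n+1}z,z)}{(M_nz,z)}\le\frac{\|z\|^2+\frac1{16}(\sigma^i/\lambda)^2}{\|z\|^2+\frac9{16}(\sigma^i/\lambda)^2}\le\frac{17}{25}.$$

After any other draw the determinant does not increase. It is always at least one. Since $\log(1+x^2)\le2x^q/q$ for $x\ge0$,

$$\log\det M_0\le\sum_k\log\Big(1+\frac{s_k(T)^2}{\lambda^2}\Big)\le\frac2q\,\lambda^{-q}\sum_ks_k(T)^q .$$

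The total number of good draws is thus at most $N_*=C\varepsilon^{-q/2}=C\varepsilon^{-p/(2-p)}$.

*Step 4: conclusion.* Let $I_n=1$ if the draw at iteration $n$ is good or if the algorithm has already stopped, and $I_n=0$ otherwise. By Step 2,

$$\mathbf E[\mathrm e^{-I_n}\mid\text{previous draws}]\le1-\frac{c^2}2(1-\mathrm e^{-1})\le\mathrm e^{-c^2/4}.$$

If $n_\varepsilon\ge n$, then $I_0+\dots+I_{n-1}\le N_*$. Markov's inequality gives

$$\mathbf P(n_\varepsilon\ge n)\le\exp(N_*-c^2n/4).$$

This proves almost sure termination and both estimates in (5.2). ∎

*Remark 5.1.* The constant does not depend on the number of active random variables, since setting $Y_j=0$ for $j>N$ only changes the law of $Y$. For the same reason it does not depend on the number of quadrature nodes. Thus the expected size of the basis stays bounded when a positive quadrature rule is refined at a fixed tolerance.

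## 6. Lower bounds

In this section $\nu\equiv1$, $D_c=D$, and the $Y_j$ are independent and uniformly distributed on $[-1,1]$.

### 6.1. Sharpness of the exponent

**Proposition 6.1.** *For every $0<p\le1$ and $R>0$ there is a load satisfying Assumption 1 with the following property. For every $f\in\mathcal G$ and every subspace $V_r\subset V$ of dimension at most $n$, $n\ge1$, the velocity $u_f$ satisfies*

$$\mathbb E\big[\operatorname{dist}(u_f,V_r)^2\big]\ge c_p\,n^{1-2/p}\,\big(\log(2n+1)\big)^{-4/p},\qquad c_p>0 .$$

*Proof.* Let $b_j=j^{-1/p}(\log(j+1))^{-2/p}$, so that $(b_j)\in\ell^p$. Choose $V$-orthonormal divergence-free fields $w_j\in H_0^1(D)^d$ with $R\|w_j\|_{L^2}\le b_j/10$. This is possible by passing to a subsequence, since orthonormal sequences in $V$ tend to zero in $L^2$. Set $\ell_0=0$ and $\ell_j=b_j(w_j,\cdot)_V$. Testing (2.2) with $(w_j,0)$ gives

$$(u_f,w_j)_V/b_j=Y_j+\zeta_j,\qquad|\zeta_j|\le1/10 .$$

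The map $v\mapsto((v,w_j)_V/b_j)_{j\le2n}$ has norm at most $1/b_{2n}$. It sends $V_r$ to a subspace of $\mathbb R^{2n}$ of dimension at most $n$. The mean square distance of $(Y_1,\dots,Y_{2n})$ to such a subspace is at least $n/3$. Hence

$$\|\operatorname{dist}(u_f,V_r)\|_2\ge b_{2n}\big(\sqrt{n/3}-\sqrt{2n}/10\big)\ge0.4\sqrt n\,b_{2n}.\qquad∎$$

For this load, any reduced space that achieves the second estimate in (5.1) has dimension at least $c\,\varepsilon^{-p/(2-p)}|\log\varepsilon|^{-4/(2-p)}$ for small $\varepsilon$. This bound concerns methods that resolve the state. It does not apply to every algorithm for estimating the number $J^*$.

### 6.2. Failure of polynomial approximation

Let $w\in H_0^1(D)^d$ be divergence-free with $\|w\|_V=1$. For $\tau>1$, set

$$s(y)=\sum_{j\ge1}j^{-\tau}y_j,\qquad\ell(y)=s(y)\,(w,\cdot)_V .$$

Assumption 1 holds for every $p\in(1/\tau,1]$. Let $\mathfrak F_0=\mathfrak F$, and consider variance tracking for the single observation $z=(u_f,w)_V$:

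$$J(f)=\frac\alpha2\|f\|_2^2+\frac12\big(\operatorname{Var}[z]-v_d\big)^2 .$$

**Proposition 6.2.** *There is a target $v_d$ for which the unique minimizer is $f^*=R\operatorname{sign}(s(Y))\,w/\|w\|_{L^2}$. Every $G$-valued combination $f_n$ of $n\ge2$ tensor product Legendre polynomials satisfies*

$$\|f^*-f_n\|_2\ge c\,(\log n)^{-\tau},$$

*with $c>0$ independent of $n$ and $f_n$.*

*Proof.* Write $s=s(Y)$. We have $z=s+x$, where $x=(f,w)_{L^2}$ and $|x|\le a:=R\|w\|_{L^2}$. Put

$$x^*=a\operatorname{sign}s,\qquad v_*=\mathbb E[(s+x^*)^2],\qquad\mu=\frac\alpha{2\|w\|_{L^2}^2},\qquad v_d=v_*+\mu .$$

Then $\frac\alpha2\|f\|^2\ge\mu x^2$ and $\frac12(v_d-\operatorname{Var}[z])^2\ge\frac12\mu^2+\mu(v_*-\operatorname{Var}[z])$. Moreover,

$$\operatorname{Var}[z]\le\mathbb E[z^2]=v_*-2\,\mathbb E\big[|s||x-x^*|\big]-\mathbb E[a^2-x^2].$$

Together these give

$$J(f)\ge\tfrac12\mu^2+\mu a^2+2\mu\,\mathbb E\big[|s||x-x^*|\big]=J(f^*)+2\mu\,\mathbb E\big[|s||x-x^*|\big].$$

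So $f^*$ is a minimizer. Any minimizer has $x=x^*$ almost surely, which forces $f=f^*$.

Now let $x_n=(f_n,w)_{L^2}$. We may assume $\|x_n\|_2\le2a$, since otherwise $\|x^*-x_n\|_2\ge a$. The density $\rho$ of $s$ is even, log-concave, Lipschitz and compactly supported, so $\rho(0)>0$. Integration by parts and the Riemann–Lebesgue lemma give

$$\mathbb E[x^*\sin(ts)]=\frac{2a\rho(0)+o(1)}t\qquad(t\to\infty). \tag{6.1}$$

The coefficients of $\mathrm e^{\mathrm its}$ in the orthonormal Legendre basis are products of univariate coefficients of the functions $\mathrm e^{\mathrm itj^{-\tau}y_j}$. Each factor has modulus at most one. If $tj^{-\tau}\in[1,2]$, the factor has modulus at most a fixed $\theta<1$. This follows by compactness, because these functions have norm one and are not multiples of polynomials.

For large $t$ there are at least $c_1t^{1/\tau}$ such indices $j$. Hence

$$|\mathbb E[x_n\sin(ts)]|\le2a\sqrt n\,\theta^{c_1t^{1/\tau}}. \tag{6.2}$$

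Take $t=(C\log n)^\tau$ with $C$ large. Then (6.2) is at most half of (6.1), and $\|x^*-x_n\|_2\ge c/t$. ∎

The bound applies to every polynomial space spanned by a downward closed set of $n$ monomials, and so to the spaces used in stochastic Galerkin and sparse grid collocation methods. Theorem 5.1 gives an algebraic rate for the same problem.

## 7. Concluding remarks

We have treated the tracking of analytic statistics of the state of the stochastic Stokes equations, for affine $\ell^p$ data and controls in a ball. The optimal control may be discontinuous in the inputs, but the optimal states remain reducible, uniformly over input laws and information structures. A weighted greedy algorithm finds a certified globally $\varepsilon$-optimal control with an expected number $O(\varepsilon^{-p/(2-p)})$ of linear snapshots.

The results are asymptotic, and no numerical experiments are reported. The constant in Theorem 5.1 and the exponent $k$ in Proposition 4.2 can be very large when $\alpha$ is small. Snapshots, expectations and residual norms are taken to be exact, and the work for the last two is not counted. Finite element and quadrature errors are not analyzed. Outside the two cases of Proposition 4.2, we give no bound on the work needed for the reduced problems. Nonanalytic criteria such as the conditional value-at-risk or the Wasserstein distance, higher statistics of the control itself, pointwise box constraints and the Navier–Stokes equations are not covered.

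## REFERENCES

[1] H. Amann. Saddle points and multiple solutions of differential equations. *Mathematische Zeitschrift*, 169:127–166, 1979.

[2] R. Becker and R. Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica*, 10:1–102, 2001.

[3] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis*, 43:1457–1472, 2011.

[4] F. Brezzi. On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. *RAIRO Analyse Numérique*, 8:129–151, 1974.

[5] P. Chen and O. Ghattas. Sparse polynomial approximation for optimal control problems constrained by elliptic PDEs with lognormal random coefficients. arXiv:1903.05547, 2019.

[6] P. Chen, A. Quarteroni, and G. Rozza. A weighted reduced basis method for elliptic partial differential equations with random input data. *SIAM Journal on Numerical Analysis*, 51:3163–3185, 2013.

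[7] P. Chen, A. Quarteroni, and G. Rozza. Multilevel and weighted reduced basis method for stochastic optimal control problems constrained by Stokes equations. MOX Report 52/2013, Politecnico di Milano, 2013.

[8] P. Chen and J. O. Royset. Performance bounds for PDE-constrained optimization under uncertainty. arXiv:2110.10269, 2021.

[9] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 78, 2025.

[10] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA Journal of Numerical Analysis*, 36:1–12, 2016.

[11] A. Cohen, R. DeVore, and C. Schwab. Convergence rates of best N-term Galerkin approximations for a class of elliptic sPDEs. *Foundations of Computational Mathematics*, 10:615–646, 2010.

[12] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

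[13] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

[14] A. Kunoth and C. Schwab. Analytic regularity and GPC approximation for control problems constrained by linear parametric elliptic and parabolic PDEs. *SIAM Journal on Control and Optimization*, 51:2442–2471, 2013.

[15] Y. Li and G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.

[16] J. Mujica. *Complex Analysis in Banach Spaces*. North-Holland, 1986.

[17] A. Pietsch. *Operator Ideals*. North-Holland, 1980.

[18] E. Rosseel and G. N. Wells. Optimal control with stochastic PDE constraints and uncertain controls. *Computer Methods in Applied Mechanics and Engineering*, 213–216:152–167, 2012.

[19] G. Rozza and K. Veroy. On the stability of the reduced basis method for Stokes equations in parametrized domains. *Computer Methods in Applied Mechanics and Engineering*, 196:1244–1260, 2007.

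[20] A. H. Schatz. An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. *Mathematics of Computation*, 28:959–962, 1974.

[21] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In *Proceedings of the 27th International Conference on Machine Learning*, 2010.

[22] H. Tiesler, R. M. Kirby, D. Xiu, and T. Preusser. Stochastic collocation for optimal control problems with stochastic PDE constraints. *SIAM Journal on Control and Optimization*, 50:2659–2682, 2012.

[23] M. J. Zahr, K. T. Carlberg, and D. P. Kouri. An efficient, globally convergent method for optimization under uncertainty using adaptive model reduction and sparse grids. *SIAM/ASA Journal on Uncertainty Quantification*, 7:877–912, 2019.

[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, 2003.
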